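# CONTROL VARIATES WITHOUT HARM: FINITE-SAMPLE DOMINANCE FOR NONLINEAR STATISTICS WITH BOUNDED CONTROLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evaluating a nonlinear functional at a control-variate (CV) weighted empirical distribution reduces variance asymptotically, but at a finite sample size it can be far worse than plain Monte Carlo. We ask how many extra runs it takes to remove this risk. For bounded controls with known mean and otherwise unknown distribution, we turn any estimator based on $n$ runs into one based on $n+L$ runs that has the same bias and no larger risk under any convex loss, at every $n$. The original estimator is evaluated twice, on unweighted samples. If the controls are nondegenerate and $L/\sqrt n\to\infty$, however slowly, the method also attains the optimal CV variance for every asymptotically linear estimator. For atomless distributions, no reweighting achieves both properties with $L=O(\sqrt n)$. We also show that boundedness cannot simply be dropped.

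## 1 INTRODUCTION

A CV estimator of a mean is a weighted average whose weights depend only on the controls (Hesterberg and Nelson 1998). Lam and Wang (2025) evaluate a nonlinear functional at the corresponding weighted empirical distribution. They show that this gives the asymptotic variance of the best CV coefficient, with no need for an influence function or a bootstrap. One set of weights thus serves all smooth functionals in the limit. They also note that the weights can be negative, which can make a convex stochastic program nonconvex.

This paper asks whether one use of the controls can be safe for all functionals *before* the limit. We call a method *harmless* if it is at least as good as $n$ plain runs for every convex loss. This is much stronger than asking for nonnegative, unbiased weights. It requires that mean squared errors, exponential moments, expected uniform deviations and the bias of optimal values all be no worse. Some extra runs are needed, and the question is whether a vanishing fraction is enough when we also demand the full CV gain.

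For bounded, nondegenerate controls it is, and the threshold is $\sqrt n$. We hide a few *decoy* runs, drawn from a randomly tilted distribution, among the $n$ original runs, and then forget which runs are the decoys. Since the control mean is known, the conditional distribution of the original sample can be computed without knowing the distribution of a run. Averaging over it is harmless by Jensen's inequality. The decoys conceal the fluctuation of the control average and, to first order, nothing else, so the averaging removes the same error as an optimal CV.

Besides harmlessness, we obtain three results. First, the conditional average satisfies a finite-sample oracle inequality for every square-integrable statistic, with no smoothness assumption. Second, two evaluations of the statistic suffice asymptotically. They use two samples that are each exactly i.i.d., share almost all their runs, and have nearly opposite control sums. Third, for a fixed atomless distribution and large $n$, a harmless weighting needs order $\sqrt{n\log(1/\delta)}$ extra runs to shrink the error of the control average by a small factor $\delta$, and this many suffice.

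### 1.1 Related Works

The closest results for nonlinear quantities are asymptotic. In addition to Lam and Wang (2025), H. Lam and T. Wang (2026) characterize when side information improves the leading term of the expected optimality gap. They maximize the improvement analytically or by bootstrapping.

Finite-sample analyses of CVs mainly concern the bias and variance of a mean. Lavenberg and Welch (1981) give the variance inflation from estimating the coefficient under normality. Splitting removes the bias (Nelson 1990; Avramidis and Wilson 1993). Mani et al. (2025) compute the exact variance of a cross-fitted estimator without normality and show when it loses to the sample mean. Migliorati and Nobile (2018) obtain weights that are positive with high probability. For Latin hypercube sampling, which controls the inputs, Owen (1997) shows that $n+1$ points never have larger variance than $n$ independent ones. We know of no earlier CV method that uses only the mean and a bound of the controls, attains the optimal variance, and dominates plain Monte Carlo for all convex losses.

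Several ingredients are borrowed. Rao–Blackwellizing a sampler's auxiliary randomness appears in Casella and Robert (1996), and resampling data given a randomly perturbed summary appears in Barber and Janson (2022). Wu et al. (2018) build antithetic samples by reflecting sample moments of a known distribution. Our reflection is an over-relaxation step (Adler 1981) with a Metropolis correction (Tierney 1998). We also use the integration by parts behind the van Trees inequality (Gill and Levit 1995) and the bounded completeness argument of Hoeffding (1977).

## 2 WEIGHTED CONTROL VARIATES AND HARM

A run is a random vector $\xi=(X,Y)$ with unknown distribution $P$, and runs are i.i.d. The centered control is $Z=f(X)-\mu_f\in\mathbb R^m$. Except in Section 5.2, we assume that a bound on $Z$ is known, and rescale so that

$$\mathbb EZ=0,\qquad |Z|\le1. \tag{1}$$

Write $V=\mathbb EZZ^\top$ and $\sigma_v^2=v^\top Vv$. Our procedures do not know $V$. For a sample $\mathbf x=(\xi_1,\dots,\xi_n)$, let $P_n$ be its empirical distribution and $s=s(\mathbf x)=\sum_iZ_i$ its control sum. We write $Qg=\int g\,dQ$, and $\|\cdot\|_p$ for the $L^p$ norm.

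A *weighting* of $N$ runs is a random signed measure $Q=\sum_{i\le N}W_i\delta_{\xi_i}$ with $\sum_iW_i=1$. The weights may depend on the runs and on independent randomness. We call $Q$ *$n$-harmless at $P$* if

$$\mathbb E\psi(Qg)\le\mathbb E\psi(P_ng) \tag{2}$$

for every $d$, every bounded measurable $\mathbb R^d$-valued $g$, and every convex $\psi:\mathbb R^d\to\mathbb R$.

The weights of Lam and Wang (2025) are

$$W_i=\frac1N-(Z_i-\bar Z)^\top\Big(\sum_j(Z_j-\bar Z)(Z_j-\bar Z)^\top\Big)^{-1}\bar Z,$$

and they satisfy $QZ=0$. To see the harm this can do, let $Z$ be scalar with a density, let $Y$ be an independent fair coin in $\{0,1\}$, and minimize $\mathbb E[Y\theta^2]$ over $\theta\in\mathbb R$. The true optimal value and its plain estimate are both zero. With positive probability all $Z_i$ are positive, which forces a negative weight, and $Y=1$ only at that run. The weighted optimal value therefore has expectation $-\infty$ for every $N\ge2$.

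Our benchmark for efficiency is the oracle CV. Suppose $V$ is nonsingular, and let $T=T(\mathbf x)$ be a scalar square-integrable statistic. If $\rho_n\in[0,1]$ is the multiple correlation between $T$ and $s$, then

$$\min_\beta\ \mathrm{sd}(T-\beta^\top s)=\mathrm{sd}(T)\sqrt{1-\rho_n^2}. \tag{3}$$

## 3 CHALLENGE AND REMEDY: HIDDEN DECOYS

A natural route to (2) is to draw $N>n$ runs and average the estimator over all subsets of size $n$. For means this only returns $P_N$. The enlarged sample nearly determines $s$ when $N-n=o(n)$, so the averaging cannot remove it. We instead make the added runs *jointly* atypical. If $J$ of them share an unknown tilt, their control sum is uncertain on the scale $J$, which conceals $s$ once $J\gg\sqrt n$.

Fix an integer $1\le J\le n$ and put $\kappa=n/J$. The construction uses $N=n+4J$ runs.

1. Draw $\mathbf x=(\xi_1,\dots,\xi_n)$. Draw $\lambda$ from a density $\pi(\cdot\mid\mathbf x)$ on the ball $\{|\lambda|<1/2\}\subset\mathbb R^m$, specified below.
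2. Draw $4J$ further runs, and accept each independently with probability $(1+\lambda^\top Z)/2$. If fewer than $J$ are accepted, *abort* and return $T(\mathbf x)$. Otherwise, the first $J$ accepted runs are the decoys.
3. Cut $\mathbf x$ into $J$ consecutive groups with fixed sizes $k_b\in\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$. Insert decoy $b$ into group $b$ at an independent uniform position $I_b\in\{1,\dots,n_b\}$, where $n_b=k_b+1$.

Call the resulting array of $n+J$ runs the *pool* $\mathcal D$. Let $Z_{b,j}$ be its controls and $\bar Z_b$ their average in group $b$. For $i=(i_1,\dots,i_J)$, let $\mathbf x(i)$ be the ordered sample left after deleting position $i_b$ from each group, so that $\mathbf x=\mathbf x(I)$. Define

$$\ell(\lambda)=\sum_b\log(1+\lambda^\top\bar Z_b),\qquad q_\lambda(i)=\prod_b\frac{1+\lambda^\top Z_{b,i_b}}{n_b(1+\lambda^\top\bar Z_b)}.$$

Note that $q_\lambda$ is a product probability distribution. Lemma 1 will show that the conditional density of $(\lambda,I)$ given $\mathcal D$ is proportional to

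$$\pi(\lambda\mid\mathbf x(i))\,e^{\ell(\lambda)}q_\lambda(i), \tag{4}$$

which does not involve $P$. We use this fact in two ways.

**The averaged estimator.** Take $\pi(\lambda)\propto(1-4|\lambda|^2)_+^2$, independently of $\mathbf x$, and return

$$\widehat T=\mathbb E[T(\mathbf x)\mid\mathcal D].$$

For a sample mean, computing $\widehat T$ requires only integrals over $\lambda$. For a general statistic it is an exponentially large sum, which motivates the second estimator.

**The reflected estimator.** Let $\hat V(\mathbf x)=n^{-1}\sum_iZ_iZ_i^\top$. Let $a(\mathbf x)$ be the Euclidean projection of $-\hat V(\mathbf x)^+s(\mathbf x)/J$ onto the closed ball of radius $1/4$, where $+$ denotes the pseudoinverse. Take

$$\pi(\lambda\mid\mathbf x)=\pi_0(\lambda-a(\mathbf x)),\qquad\pi_0(\eta)\propto(1-16|\eta|^2)_+^2.$$

After forming the pool, compute

$$t=\sum_b\bar Z_b,\qquad A=\sum_b\bar Z_b\bar Z_b^\top,\qquad\lambda^*=2A^+t-\lambda.$$

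If $|\lambda^*|<1/2$, draw $I^*\sim q_{\lambda^*}$ and set $I'=I^*$ with probability

$$\min\left\{1,\ \frac{\pi(\lambda^*\mid\mathbf x(I^*))\,e^{\ell(\lambda^*)}}{\pi(\lambda\mid\mathbf x)\,e^{\ell(\lambda)}}\right\}. \tag{5}$$

In all other cases set $I'=I$. With $\mathbf x'=\mathbf x(I')$, and $\mathbf x'=\mathbf x$ after an abort, return

$$\widetilde T=\tfrac12\big(T(\mathbf x)+T(\mathbf x')\big).$$

This costs two unweighted evaluations of $T$ and $O(nm^2+m^3)$ further operations.

We write $T^\bullet$ for either estimator. The map $T\mapsto T^\bullet$ is linear. Applied to sample means, it defines a weighting by $Q^\bullet g=(P_ng)^\bullet$. The weights lie in $[0,1/n]$ and depend only on the controls and the auxiliary randomness.

## 4 THEORETICAL GUARANTEES

For nonsingular $V$, define the *leakage* $\varepsilon$ of a weighting $Q$ by

$$\varepsilon^2=\sup_{v\ne0}\frac{n\,\mathbb E(v^\top QZ)^2}{\sigma_v^2}.$$

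Plain Monte Carlo has leakage one. The leakage of $T\mapsto T^\bullet$ means that of $Q^\bullet$.

**Theorem 1** Assume (1), and let $1\le J\le n$.

(a) For every $\mathbb R^d$-valued statistic $T$ and convex $\psi:\mathbb R^d\to\mathbb R$, with $T$ integrable or $\psi\ge0$,
$$\mathbb E\psi(T^\bullet)\le\mathbb E\psi(T).$$
In particular, $\mathbb ET^\bullet=\mathbb ET$ for integrable $T$, and $Q^\bullet$ is $n$-harmless at $P$.

(b) If $V$ is nonsingular, then every scalar square-integrable $T$ satisfies
$$\mathrm{sd}(T^\bullet)\le\mathrm{sd}(T)\,\min\Big\{1,\ \sqrt{1-\rho_n^2}+\varepsilon\rho_n\Big\}.$$

A single number thus bounds the distance to the oracle (3) for all statistics at once. The next theorem bounds that number.

**Theorem 2** Assume (1) and that the smallest eigenvalue of $V$ is at least $\gamma>0$.

(a) For all $1\le J\le n$, the averaged estimator satisfies
$$\varepsilon\le\frac4J\sqrt{\frac{(m+4)n}{\gamma}}+3\sqrt{\frac Jn}.$$

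(b) Fix $P$ and let $n\to\infty$, with $J/\sqrt n\to c\in(0,\infty]$ and $J=o(n^{2/3})$. The reflected estimator satisfies
$$\limsup\varepsilon^4\le3\,\mathbb P\big(\chi_m^2>\gamma c^2/16\big).$$
In particular, $\varepsilon\to0$ if $c=\infty$.

**Corollary 3** In the setting of Theorem 2(b), let $c=\infty$. Suppose $T_n=\theta+P_nIF+o_P(n^{-1/2})$, where $IF$ is a scalar function of a run with mean zero and finite variance. Put $\beta=V^{-1}\mathbb E[Z\,IF]$. Then

$$\sqrt n(\widetilde T_n-\theta)\xrightarrow{d}\mathcal N\big(0,\mathrm{Var}(IF-\beta^\top Z)\big).$$

This is the variance in Theorem 1 of Lam and Wang (2025), and $N/n\to1$. Given any allowance $L$ of extra runs with $L/\sqrt n\to\infty$, one can take $J=\lfloor\min\{L/4,n^{3/5}\}\rfloor$.

### 4.1 Exactness

**Lemma 1.** *The abort event is independent of $(\mathbf x,\lambda)$ and has probability at most $e^{-J/2}$. Given no abort, the following hold.*

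*(i) Given $(\mathbf x,\lambda)$, the decoys are i.i.d. with distribution $(1+\lambda^\top Z)\,dP$.*

*(ii) The conditional density of $(\lambda,I)$ given $\mathcal D$ is proportional to (4).*

*(iii) For the reflected estimator, $(\mathcal D,I')$ has the same distribution as $(\mathcal D,I)$.*

*Consequently, $\mathbf x'$ consists of $n$ i.i.d. runs from $P$.*

*Proof.* Since $\mathbb EZ=0$, each candidate is accepted with probability exactly $1/2$ given $(\mathbf x,\lambda)$. This gives the independence and (i). Hoeffding's inequality gives $\mathbb P(\mathrm{Bin}(4J,1/2)<J)\le e^{-J/2}$.

By (i), the triple $(\lambda,I,\mathcal D)$ has density

$$\pi(\lambda\mid\mathbf x(i))\prod_b\frac{1+\lambda^\top Z_{b,i_b}}{n_b}$$

with respect to the product of Lebesgue measure, counting measure and $P^{n+J}$. This expression equals (4), which proves (ii).

Given $\mathcal D$, the map $\lambda\mapsto\lambda^*$ is an involution that preserves Lebesgue measure. The density of accepted moves from $(\lambda,i)$ to $(\lambda^*,i^*)$ is proportional to

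$$q_\lambda(i)\,q_{\lambda^*}(i^*)\min\big\{\pi(\lambda\mid\mathbf x(i))e^{\ell(\lambda)},\ \pi(\lambda^*\mid\mathbf x(i^*))e^{\ell(\lambda^*)}\big\}$$

when both tilts lie in the ball, and is zero otherwise. It is symmetric in the two states, so the move preserves (4). This proves (iii). The last claim follows because the abort event is independent of $\mathbf x$. ∎

*Proof of Theorem 1.* By Lemma 1, $\mathbb ES^\bullet=\mathbb ES$ for every scalar statistic $S$ whose expectation exists. Since $T^\bullet$ is a finite convex combination of values of $T$, we have $\psi(T^\bullet)\le(\psi\circ T)^\bullet$. Taking expectations gives (a).

For (b), write $T=\mathbb ET+\beta^\top s+R$ with $\beta$ minimizing (3). Then $\|\beta^\top s\|_2=\rho_n\,\mathrm{sd}(T)$ and $\|R\|_2=\sqrt{1-\rho_n^2}\,\mathrm{sd}(T)$. Part (a) gives $\|R^\bullet\|_2\le\|R\|_2$, and the definition of leakage gives $\|(\beta^\top s)^\bullet\|_2\le\varepsilon\|\beta^\top s\|_2$. Linearity and the triangle inequality give the second term of the minimum. The first follows from (a). ∎

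In the next two subsections, $s_b$ is the control sum of the $k_b$ original runs in group $b$, and $e_b$ is the control of its decoy. Thus $\bar Z_b=(s_b+e_b)/n_b$, and $0<n_b-\kappa<2$.

### 4.2 Leakage of the Averaged Estimator

The key observation is that $s$ is nearly a multiple of the score $\nabla\ell(\lambda)$, whose posterior mean is small.

**Lemma 2.** *For the averaged estimator, given no abort, every $v\in\mathbb R^m$ satisfies*
$$\mathbb E\big(v^\top(s-\kappa\nabla\ell(\lambda))\big)^2\le8J\sigma_v^2.$$

*Proof.* Condition on $\lambda$. The groups are independent, and group $b$ has density $1+\lambda^\top\bar Z_b\ge1/2$ with respect to $P^{n_b}$. Write $\mathbb E_0$ for expectation under $P^{n_b}$. We have $s-\kappa\nabla\ell(\lambda)=\sum_bD_b$, where

$$D_b=s_b-\frac{\kappa\bar Z_b}{1+\lambda^\top\bar Z_b}=\Big[\Big(1-\frac\kappa{n_b}\Big)s_b-\frac\kappa{n_b}e_b\Big]+\frac{\kappa\bar Z_b(\lambda^\top\bar Z_b)}{1+\lambda^\top\bar Z_b}.$$

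The $D_b$ are independent and have mean $-\kappa\,\mathbb E_0\bar Z_b=0$.

Since $s_b$ is centered and independent of $e_b$, the bracket has second moment at most $(4k_b/n_b^2+3/2)\sigma_v^2\le\frac52\sigma_v^2$ in direction $v$. The second moment of the last term in direction $v$ is at most

$$\begin{aligned}
2\kappa^2\,\mathbb E_0\big[(v^\top\bar Z_b)^2(\lambda^\top\bar Z_b)^2\big]
&=\frac{2\kappa^2}{n_b^3}\Big(\mathbb E_0\big[(v^\top Z)^2(\lambda^\top Z)^2\big]+k_b\big(\sigma_v^2\sigma_\lambda^2+2(v^\top V\lambda)^2\big)\Big)\\
&\le\tfrac32\sigma_v^2,
\end{aligned}$$

where we used $|\lambda^\top Z|\le1/2$ and $\kappa<n_b$. As $(\sqrt{5/2}+\sqrt{3/2})^2<8$, summing over $b$ proves the claim. ∎

*Proof of Theorem 2(a).* First condition on no abort. The posterior density of $\lambda$ is proportional to $\pi e^\ell$, which is continuously differentiable on the closed ball and vanishes on its boundary. Hence $\int\nabla(\pi e^\ell)=0$, that is,

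$$\mathbb E[\nabla\ell(\lambda)\mid\mathcal D]=-\mathbb E[\nabla\log\pi(\lambda)\mid\mathcal D].$$

Under $\pi$, the variable $u=4|\lambda|^2$ is $\mathrm{Beta}(m/2,3)$, and $|\nabla\log\pi|^2=64u/(1-u)^2$ has mean $8m(m+4)$. By rotational symmetry, $\mathbb E(v^\top\nabla\log\pi)^2=8(m+4)|v|^2$. Conditional expectation is an $L^2$ contraction, so Lemma 2 gives

$$\big\|v^\top\mathbb E[s\mid\mathcal D]\big\|_2\le\kappa\sqrt{8(m+4)}\,|v|+\sqrt{8J}\,\sigma_v.$$

Divide by $\sqrt n\,\sigma_v$ and use $|v|\le\sigma_v/\sqrt\gamma$. The abort event is independent of $s$, so it adds at most $e^{-J/4}<1.5/J$ to the leakage. Because $\gamma\le1$, this term is absorbed when $\sqrt8$ is replaced by $4$ in the first term. ∎

### 4.3 Leakage of the Reflected Estimator

Let $s'=s(\mathbf x')$, and let $\Gamma$ be the event $\{|V^{-1}s|\le J/4\}$.

**Lemma 3.** *Under the assumptions of Theorem 2(b), $1_\Gamma(s+s')/\sqrt n\to0$ in probability.*

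*Proof.* We may condition on no abort. Put $r=\kappa^{-1/2}=\sqrt{J/n}$. The assumptions on $J$ give

$$J^{-1/2}=O(r),\qquad s/J=O_P(1),\qquad Jr=o(\sqrt n),\qquad\sqrt n\,r^3\to0.$$

*Step 1: the reflected tilt.* We have $|\kappa\bar Z_b-s_b|\le3$. The $s_b$ are independent, with covariance $k_bV$ and $\mathbb E|s_b|^4=O(\kappa^2)$. Therefore

$$\sum_b|\bar Z_b|^p=O_P(Jr^p)\quad(p=1,3),\qquad\frac\kappa JA=\frac1n\sum_bs_bs_b^\top+O_P(r)=V+O_P(r).$$

In particular, $A$ is invertible with probability tending to one. By Lemma 1(i), $\sum_be_b=JV\lambda+O_P(\sqrt J)$. Since $\kappa\bar Z_b=s_b+e_b-(n_b-\kappa)\bar Z_b$, we obtain $\kappa t/J=s/J+V\lambda+O_P(r)$. Thus

$$\lambda^*=\lambda+2V^{-1}s/J+O_P(r). \tag{6}$$

From now on, work on $\Gamma$. There $a(\mathbf x)=-V^{-1}s/J+o_P(1)$, because $\hat V\to V$ and projection is Lipschitz. Writing $\lambda=a(\mathbf x)+\eta$ with $\eta\sim\pi_0$, we get

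$$\lambda^*=-a(\mathbf x)+\eta+o_P(1). \tag{7}$$

The distribution of $\eta$ is fixed and $|\eta|<1/4$ almost surely. Hence $|\lambda^*|<1/2$ outside an event of vanishing probability, which we discard.

*Step 2: the proposed sample.* Let $M_b=n_b^{-1}\sum_jZ_{b,j}Z_{b,j}^\top$. All but one of its terms are i.i.d. and all are bounded, so $\mathbb E\|M_b-V\|=O(r)$. Given everything drawn before $I^*$, the vectors $e_b^*=Z_{b,I_b^*}$ are independent and bounded, with means

$$\frac{\bar Z_b+M_b\lambda^*}{1+\lambda^{*\top}\bar Z_b}=V\lambda^*+O\big(|\bar Z_b|+\|M_b-V\|\big).$$

Hence $\sum_be_b^*=JV\lambda^*+O_P(Jr)$. By (6),

$$s(\mathbf x(I^*))=s+\sum_b(e_b-e_b^*)=s+JV(\lambda-\lambda^*)+O_P(Jr)=-s+o_P(\sqrt n). \tag{8}$$

*Step 3: acceptance.* The two samples differ in at most $J$ runs, so their matrices $\hat V$ differ by $O(J/n)$. Projection onto a centered ball is odd and Lipschitz, so (8) gives $a(\mathbf x(I^*))=-a(\mathbf x)+o_P(1)$. By (7), the ratio of the $\pi$ factors in (5) is $\pi_0(\eta+o_P(1))/\pi_0(\eta)$, which tends to one in probability.

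For the remaining factor, write $\ell(u)=t^\top u-\frac12u^\top Au+w(u)$. The quadratic part takes the same value at $\lambda$ and $\lambda^*$. For $|u|\le1/2$,

$$|\nabla w(u)|=\Big|\sum_b\frac{\bar Z_b(u^\top\bar Z_b)^2}{1+u^\top\bar Z_b}\Big|\le\frac12\sum_b|\bar Z_b|^3=O_P(Jr^3).$$

By (6), $|\lambda^*-\lambda|=O_P(\sqrt n/J)$. Hence $\ell(\lambda^*)-\ell(\lambda)=O_P(\sqrt n\,r^3)=o_P(1)$. The probability that $\Gamma$ occurs and the proposal is rejected thus tends to zero, and (8) completes the proof. ∎

*Proof of Theorem 2(b).* By Lemma 1, $s'$ has the same distribution as $s$. Moreover,

$$\mathbb E(v^\top s)^4\le\Big(3+\frac1{n\gamma}\Big)n^2\sigma_v^4.$$

The convergence in Lemma 3 therefore also holds in $L^2$. On $\Gamma^c$, the Cauchy–Schwarz and Minkowski inequalities give

$$\mathbb E\big[1_{\Gamma^c}\big(v^\top(s+s')/2\big)^2\big]\le\|v^\top s\|_4^2\,\mathbb P(\Gamma^c)^{1/2}.$$

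Thus $\varepsilon^2\le\sqrt{3\mathbb P(\Gamma^c)}+o(1)$. Finally, $\Gamma^c$ implies $s^\top V^{-1}s/n>\gamma J^2/(16n)$, and the left side converges in distribution to $\chi_m^2$. ∎

*Proof of Corollary 3.* Put $g=IF-\beta^\top Z$, so that $\mathbb Eg=0$ and $\mathbb E[gZ]=0$. Let $P_n'$ be the empirical distribution of $\mathbf x'$. The expansion of $T_n$ holds at $\mathbf x'$ too, and $s+s'=o_P(\sqrt n)$. Hence

$$\widetilde T_n-\theta=\tfrac12(P_ng+P_n'g)+o_P(n^{-1/2}).$$

Under every tilted distribution $(1+\lambda^\top Z)\,dP$, the function $g$ has mean zero and second moment at most $\frac32\mathbb Eg^2$. Its sum over the positions $I$ is therefore $O_P(\sqrt J)$. By Lemma 1(iii), so is its sum over $I'$. Thus $P_n'g-P_ng=O_P(\sqrt J/n)=o_P(n^{-1/2})$, and the central limit theorem for $P_ng$ finishes the proof. ∎

## 5 FURTHER DISCUSSIONS

### 5.1 The Extra Runs Are Necessary

The following bound applies to all weightings, including those that look at the outputs or know $P$.

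**Theorem 4** Let $P$ be atomless and satisfy (1), with $V$ nonsingular. If a weighting $Q$ of $n+L$ runs is $n$-harmless at $P$, then $0\le W_i\le1/n$ almost surely. For a sequence of such weightings with $L/\sqrt n\to c<\infty$, and any unit vector $v$,

$$\liminf\varepsilon^2\ge\mathbb E\big(|U|-c/\sigma_v\big)_+^2>0,\qquad U\sim\mathcal N(0,1).$$

Moreover, $\sqrt n\,v^\top QZ$ does not tend to zero in probability, although the oracle variance for this mean is zero.

*Proof.* Take refining finite partitions of the run space that separate points. In (2), let $g$ be the vector of cell indicators, and let

$$\psi(u)=\max\big\{0,\ \max_j(u_j-1/n),\ \max_j(-u_j)\big\}.$$

Then $\psi(P_ng)\le1$, and it vanishes unless two runs share a cell. The runs are almost surely distinct, so $\mathbb E\psi(P_ng)\to0$ as the partitions refine. For the same reason, $\psi(Qg)$ eventually equals $\max\{0,\max_iW_i-1/n,-\min_iW_i\}$. Fatou's lemma gives the first claim.

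The numbers $1-nW_i$ are therefore nonnegative and sum to $L$. Since $|Z_i|\le1$,

$$n|v^\top QZ|\ge\Big(\Big|\sum_{i\le n+L}v^\top Z_i\Big|-L\Big)_+.$$

The remaining claims follow from the central limit theorem and Fatou's lemma. ∎

Fix such a $P$. By Theorems 2(b) and 4 and Gaussian tail bounds, the infimum of the limits of $L/\sqrt n$ at which harmless weightings can achieve $\limsup\varepsilon\le\delta$ has order $\sqrt{\log(1/\delta)}$ as $\delta\to0$. The constants depend on $P$. We do not claim that our dependence on $m$ and $\gamma$ is optimal.

Theorem 4 also shows that exact calibration must be given up. With positive probability all $v^\top Z_i$ are positive, and then $QZ=0$ requires a negative weight. So no weighting with $QZ=0$ almost surely is harmless at such a $P$, however large $N$ is.

### 5.2 Unbounded Controls

If only the mean of an unbounded control is known, a harmless weighting of a fixed number of runs cannot use it. The argument is that of Hoeffding (1977).

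**Proposition 5** Let $Z$ be a scalar function on the run space that is unbounded above and takes a negative value. Suppose a weighting $Q$ of $N$ runs is $n$-harmless at every finitely supported $P$ with $\mathbb EZ=0$. Then $\mathrm{Var}(Qg)\ge\mathrm{Var}(P_Ng)$ for every $P$ and every bounded scalar $g$.

*Proof.* Let $u(\xi_1,\dots,\xi_N)$ be the average of $Qg-P_Ng$ over the auxiliary randomness and over all orderings of the runs. Every tuple has positive probability under some finitely supported distribution with $\mathbb EZ=0$. Taking $\psi$ in (2) to be the distance to $[\inf g,\sup g]$ thus shows that $u$ is bounded. Taking $\psi$ linear shows that $\mathbb E_Pu=0$ for all these distributions.

Let $P'$ be finitely supported with $\mathbb E_{P'}Z<0$. We can center it by mixing in one atom with a large value of $Z$ and arbitrarily small mass. Since $u$ is bounded, $\mathbb E_{P'}u=0$.

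Now fix a finite support containing a point with $Z<0$. The expectation of $u$ is a homogeneous polynomial in the probabilities. It vanishes on a nonempty open part of the simplex, so all its coefficients vanish. Since $u$ is symmetric, $u\equiv0$. The conditional mean of $Qg$ given the unordered runs is therefore $P_Ng$, and the claim follows. ∎

### 5.3 Sample Average Approximation and Optimality Gap

Consider minimizing $H(\theta)=\mathbb Eh(\xi,\theta)$ over $\Theta\subset\mathbb R^d$, with finite optimal value $H^*$ and gap $\mathscr G=H-H^*$.

**Corollary 6** Assume (1), let $1\le J\le n$, and suppose that the expectations below exist. Then

$$\mathbb E\inf_\theta P_nh(\cdot,\theta)\ \le\ \mathbb E\inf_\theta Q^\bullet h(\cdot,\theta)\ \le\ H^*.$$

If $\Theta$ and $H$ are convex, then every $\Theta$-valued statistic $\theta_n(\mathbf x)$ satisfies $\theta_n^\bullet\in\Theta$ and $\mathbb E\mathscr G(\theta_n^\bullet)\le\mathbb E\mathscr G(\theta_n)$.

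*Proof.* The measure $Q^\bullet$ is a finite mixture of empirical distributions, so $\inf_\theta Q^\bullet h\ge(\inf_\theta P_nh)^\bullet$. This gives the first inequality. The second follows from $\mathbb EQ^\bullet h(\cdot,\theta)=H(\theta)$. The last claims follow as in Theorem 1(a), with $\psi=\mathscr G\ge0$ on $\Theta$. ∎

The statistical lower bound of Mak et al. (1999) thus remains valid after reweighting, and its expectation is at least as tight as with $n$ plain runs. Since the weights are nonnegative, a convex sample problem stays convex.

## 6 EXAMPLES

### 6.1 Newsvendor Problem

Let $h(\xi,\theta)=p_1\theta+p_2(Y-\theta)^+$, with $0<p_1<p_2$ and integrable demand $Y$. The reflected order quantity is the average of two ordinary sample quantiles. Its expected cost is no larger than that of the plain order quantity, at every $n$. If $Y$ has a positive continuous density near the optimal quantile, the sample quantile is asymptotically linear, as Corollary 3 requires.

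Lam and Wang (2025) use a Poisson control for this problem. By Proposition 5, its mean alone does not permit a harmless gain from weighting. Its distribution is known, however, so a truncated version has a known mean and can be used instead.

### 6.2 Linear Regression

The reflected estimator averages two ordinary least-squares fits, so it never forms an indefinite weighted Gram matrix. Prediction error is convex in the coefficients. By Corollary 6, the expected prediction error is therefore no larger than that of least squares on $n$ runs, whether or not the linear model is correct.

These examples are theoretical, and we report no experiments. The constants in Theorem 2 are not tuned, and at small $n$ the gain may be slight compared with the extra runs. All guarantees require the control mean to be exact.
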